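# The Friedman–Rafsky Estimator Needs $d^{d/3}$ Samples on the Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Friedman–Rafsky (FR) estimator of the Henze–Penrose divergence is used to bound the Bayes error of multivariate classification problems. Its known convergence rates hide constants that depend on the dimension. We ask for which dimensions $d$ and sample sizes $N$ it is accurate over the strong Hölder class of order $\eta$ on $[0,1]^d$. We prove that its worst-case mean squared error is of exact order $\min\{1,(dN^{-3/d})^\eta\}$ whenever $N\le(c_0d)^d$, with constants free of $d$ and $N$. It is uniformly consistent if and only if $N^{3/d}/d\to\infty$. The superexponential sample size is caused by the faces of the cube: a random reflection of the data gives mean squared error $O(N^{-2\eta/d})$ with a dimension-free constant. We also determine when the constant in the $O(1/N)$ variance bound must grow exponentially with $d$.

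## I. Introduction

The Bayes error of a binary classification problem can be bracketed using the Henze–Penrose (HP) divergence $D$ between the class densities. For equal priors it lies between $\frac12(1-\sqrt D)$ and $\frac12(1-D)$ [4]. This is useful because $D$ can be estimated without estimating a density. One builds the minimal spanning tree (MST) of the pooled sample and counts the edges that join the two classes [2], [3].

Yasaei Sekeh, Noshad, Moon and Hero [1] studied this estimator for strong Hölder densities on $[0,1]^d$. They give a bias bound $O(N^{-\eta^2/(d(\eta+1))})$ and a variance bound $O(c_d^2/N)$, where $c_d$ is the largest possible MST degree. They display the resulting mean squared error (MSE) as a heat map over $(d,N)$. Since the implied constants depend on $d$, these bounds do not determine such a map. We ask what the true map is: for which pairs $(d,N)$ is the estimator accurate on the whole class?

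There are two natural guesses. The exponent in [1] suggests that it is enough for $N^{1/d}$ to be large. On the other hand, MST edges have length about $\sqrt d\,N^{-1/d}$, which suggests that $N^{1/d}$ must exceed $\sqrt d$.

Our first contribution is to show that both guesses are wrong. The threshold is $N^{1/d}\asymp d^{1/3}$ for every $\eta$, and we find the exact order of the worst-case MSE on both sides of it.

Our second contribution is a remedy. Graph estimators are valued for needing no boundary correction, yet the boundary is the reason that the sample size must be superexponential. After a random reflection of the data, $N^{1/d}\to\infty$ is necessary and sufficient for uniform consistency.

Our third contribution concerns the variance. Its constant cannot be made subexponential in $d$, but it becomes polynomial after reflection.

### A. Related work

Henze and Penrose [3] proved consistency in fixed dimension. The rates in [1], and those for nearest neighbor estimators of the HP divergence in [5], are also fixed-dimension results. We know of no earlier sharp bound on the FR estimation error that is uniform in $d$. Even for fixed $d$, our bias bound $O(N^{-\eta/d})$ improves the exponent in [1].

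The closest dimension-explicit results we know concern the nearest neighbor classifier with a Lipschitz regression function and an arbitrary design on the cube [6, Ch. 19]. There the upper bound needs about $d^{d/2}$ samples, and the lower bound is exponential in $d$.

It is well known that central points become hubs of high-dimensional neighbor graphs [7], [8]. The effect of dimension and of uneven degrees on graph-based tests is studied in [9]–[11]. Zhigljavsky and Noonan [12] found that good random coverings of a high-dimensional cube keep their centers away from the boundary.

We borrow three ideas. In random coding, the best matching codeword has a tilted empirical distribution [13], [14], and Theorem 3 is a boundary-layer version of this principle. Lemma 5 adapts the Maurey–Pisier interpolation argument [15]. Reflection is a classical device in density estimation [16].

### B. Organization

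Section II states the results and explains the exponent $1/3$. Section III lists what remains open. All proofs are in the Appendices.

We fix $\eta\in(0,1]$, $K>0$ and $p_0\in(0,1/4]$. Positive constants $c,C,c_0,C_1$ depend only on these three numbers, and never on $d$ or $N$. We write $\varphi,\Phi$ for the standard normal density and distribution function. The volume $v_d$ of the unit ball satisfies $2\le\sqrt d\,v_d^{1/d}\le\sqrt{2\pi e}$.

## II. Estimating the Henze–Penrose Divergence in High Dimension

### A. The FR estimator

Let $d\ge2$ and $Q=[0,1]^d$. We observe independent samples of sizes $m$ and $n$ from densities $f_0$ and $f_1$ on $Q$. Put
$$N=m+n,\qquad p=m/N,\qquad q=1-p,\qquad L=N^{1/d},$$
and assume that $p,q\ge p_0$. Let $R$ be the number of edges of the Euclidean MST of the pooled sample that join different classes. The HP divergence and its FR estimator are
$$D_p=1-\int\frac{f_0f_1}{pf_0+qf_1},\qquad \widehat D=1-\frac{N}{2mn}R .$$

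**Definition 1** (Strong Hölder class [1]). The class $\Sigma$ consists of the probability densities $g$ on $Q$ such that
$$|g(x)-g(y)|\le K\,g(x)\,|x-y|^\eta\qquad\text{for all }x,y .$$

The choice of norm matters once $d$ varies. We use the Euclidean norm, in which the MST is built. The quantity of interest is
$$\mathcal E=\sup_{f_0,f_1\in\Sigma}\mathbb E(\widehat D-D_p)^2 .$$

### B. Convergence rates

**Theorem 1** (Worst-case MSE). *For all $d$ and $N$,*
$$cN^{-4\eta/d}\le\mathcal E\le C\min\Big\{1,\ \big(dN^{-3/d}+N^{-2/d}\big)^\eta\Big\}.\tag{1}$$
*There is $c_0\in(0,1)$ such that, whenever $N\le(c_0d)^d$,*
$$c\min\{1,(dN^{-3/d})^\eta\}\le\mathcal E\le C\min\{1,(dN^{-3/d})^\eta\}.\tag{2}$$

**Corollary 1.** *Along any sequence of dimensions and sample sizes, $\mathcal E\to0$ if and only if $N^{3/d}/d\to\infty$.*

*Proof.* Sufficiency follows from (1). Conversely, if $\mathcal E\to0$, then $L\to\infty$ by (1). At each index either (2) applies or $L^3/d>c_0L^2$. Hence $L^3/d\to\infty$. ∎

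For a fixed small $\varepsilon$ and large $d$, root mean squared error $\varepsilon$ is therefore reached at $N^{1/d}\asymp d^{1/3}\varepsilon^{-2/(3\eta)}$. The following modification removes the factor $d^{1/3}$.

**Definition 2** (Reflected FR estimator). Multiply each coordinate of each sample point by an independent, uniformly random element of $\{-\frac12,\frac12\}$. Build the MST of the resulting points in the flat torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $\widehat D^\circ$ be the FR estimator computed from this tree, and let $\mathcal E^\circ$ be its worst-case MSE over $\Sigma$.

**Theorem 2** (Dimension-free rate). *For all $d$ and $N$,*
$$cN^{-4\eta/d}\le\mathcal E^\circ\le CN^{-2\eta/d}.$$
*In particular, $\mathcal E^\circ\to0$ if and only if $N^{1/d}\to\infty$.*

### C. Proof sketch of Theorem 1

An MST edge has length about $\sqrt d/L$. If its direction were uniformly random, a Lipschitz function would change along it by only about $1/L$. However, about $d/L$ coordinates of a typical point lie within $1/L$ of the boundary. Each of them pushes the edge inward by about $1/L$. The total drift is
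$$\sqrt{d/L}\cdot L^{-1}=(dL^{-3})^{1/2}.$$
The upper bound shows that nothing worse can happen. The lower bound uses densities that detect this drift, and rests on the next theorem.

Define $\sigma$ by $Nv_d(\sigma\sqrt d)^d=1$, so that $1/(5L)\le\sigma\le1/(2L)$. Put $\beta=2d\sigma$. Write $\langle t\rangle$ for the distance from $t$ to the nearest integer, and let
$$S_\psi(x)=\sum_{i=1}^d\psi(\langle x_i\rangle/\sigma).$$

**Theorem 3** (Boundary profile of a nearest neighbor). *Let $X$ be the first of $N$ independent uniform points in $Q$, and let $Y$ be its nearest neighbor. Suppose that $L\to\infty$ and $d/L\to\infty$. For every bounded measurable $\psi:[0,\infty)\to\mathbb R$ with bounded support,*
$$\frac{S_\psi(X)}\beta\to\int_0^\infty\psi,\qquad \frac{S_\psi(Y)}\beta\to\int_0^\infty\psi\,b$$
*in probability, where*
$$b(t)=\int_0^\infty\frac{\varphi(t-s)}{\Phi(s)}\,ds .$$
*For $\psi(t)=(1-t)_+^2$ we have $\int\psi b<\int\psi$.*

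For example, $b(0)=\log2$. Coordinates very close to a face are thus about 31% rarer in a nearest neighbor than in a typical point.

### D. Variance bounds

**Theorem 4** (Variance). *For all $d$, $N$ and $f_0,f_1\in\Sigma$,*
$$\operatorname{Var}\widehat D\le\frac{Cd^3}{N}\exp\big(CdN^{-1/d}\big),\qquad \operatorname{Var}\widehat D^\circ\le\frac{Cd^3}N .$$
*If $f_0=f_1=1$, $|m-n|\ge p_0N$ and $1/c_0\le N^{1/d}\le c_0d$, then*
$$\operatorname{Var}\widehat D\ge\frac cN\exp\big(cdN^{-1/d}\big).$$

So the factor $c_d^2$ in [1] cannot be replaced by a subexponential function of $d$, even for uniform data. It can be replaced by a polynomial once $N\ge(d/\log d)^d$.

## III. Conclusion

On the strong Hölder class, the FR estimator becomes accurate at $\log N=\frac13d\log d+O(d)$. Reflection lowers this to $\log N=O(d)$. These are worst-case statements, and we have not optimized the constants.

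For $N>(c_0d)^d$, and for the reflected estimator, we have only placed the MSE between constant multiples of $N^{-4\eta/d}$ and $N^{-2\eta/d}$. Our variance lower bound covers only unbalanced samples. It would also be interesting to know whether any isotropic convex support is worse than the cube.

## Appendix A: Proof of the Upper Bounds in Theorems 1 and 2

The map $F(y)=(2\langle y_i\rangle)_{i\le d}$ from $\mathbb T^d$ to $Q$ is 2-Lipschitz, preserves volume, and undoes the reflection. The reflected samples have densities $f_0\circ F$ and $f_1\circ F$. These have the same HP divergence as $f_0,f_1$, and they satisfy Definition 1 on the torus with constant $2K$.

It therefore suffices to study the ordinary FR estimator on a space $\Omega$ that is either $Q$ or $\mathbb T^d$. In this appendix $|x-y|$ is the distance in $\Omega$, and $B(x,r)$ is the closed ball in $\Omega$. Set
$$H=\begin{cases}1+d/L,&\Omega=Q,\\ 1,&\Omega=\mathbb T^d,\end{cases}\qquad r_*=\frac{6\sqrt d}L .$$
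We shall show that the MSE is at most $C(H/L^2)^\eta$.

Let $T$ be the MST, which is almost surely unique. Let $\nu(r)$ be the number of its edges longer than $r$, and let $n_r(v)$ be the number of sample points in $B(v,r)$.

**Lemma 1.**

1. *The tree $T$ joins each point to its nearest neighbor, and all its degrees are at most $3^d$.*
2. *Deleting a sample point $v$ changes $R$ by at most $\deg v$.*
3. *$\nu(r)\le\sum_v1/n_r(v)$.*
4. *$\nu(r_*)\le3^{-d}N$, and $\sum_{e\in T,\,|e|>r_*}|e|^\eta\le CNL^{-\eta}$.*

*Proof.* An edge belongs to $T$ exactly when no path of shorter edges joins its endpoints. This gives the first claim of part 1. It also shows that two edges at a vertex make an angle of at least $60^\circ$, and the degree bound follows by packing.

By the same criterion, edges not incident to $v$ survive its deletion. Thus $\deg v$ edges are removed and $\deg v-1$ are added, which proves part 2.

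The graph joining all points at distance at most $r$ has $\nu(r)+1$ components. The component of $v$ has at least $n_r(v)$ points, which proves part 3.

Dividing $\Omega$ into $l^d$ subcubes gives $\nu(\sqrt d/l)<l^d$. Taking $l=\lfloor i^{1/d}\rfloor$, we see that the $i$th longest edge has length at most $2\sqrt d\,i^{-1/d}$. Hence $\nu(r_*)\le M:=3^{-d}N$, and the sum in part 4 is at most
$$(2\sqrt d)^\eta\int_0^Mt^{-\eta/d}dt\le2Mr_*^\eta\le CNL^{-\eta}.\qquad∎$$

In the *mixture model*, the $N$ labels are independent and equal $0$ with probability $p$. We write $\widetilde R$ for the FR statistic in this model.

**Lemma 2.** *We have $|\mathbb ER-\mathbb E\widetilde R|\le C\sqrt N$ and*
$$\operatorname{Var}R\le\mathbb E\sum_v(\deg v)^2\le2\cdot3^dN.\tag{3}$$

*Proof.* Let $\mu_j$ be the mean of the statistic for class sizes $j$ and $N-j$. The degrees sum to less than $2N$, and points within a class are exchangeable. Comparing with class sizes $j$ and $N-j-1$ through Lemma 1(2) gives
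$$|\mu_{j+1}-\mu_j|\le\frac{2N}{j+1}+\frac{2N}{N-j}.$$
Thus $|\mu_j-\mu_m|\le C|j-m|$ when $|j-m|\le p_0N/2$. The same bound holds for other $j$ because $0\le\mu_j\le N$. Averaging over a binomial $j$ proves the first claim.

The Efron–Stein inequality [17, Ch. 3] bounds $\operatorname{Var}R$ by the expected sum of the squared changes caused by deleting one point. Together with Lemma 1, this gives (3). ∎

**Lemma 3.** *Every $g\in\Sigma$ satisfies $\sup g\le Cd$ and $\int g^4+\int g^{-4}\le C$.*

*Proof.* We have $g(y)\le g(x)(1+K|x-y|^\eta)$, and $g$ takes the value $1$. This gives the first claim and shows that $g>0$. It also gives
$$|\log g(x)-\log g(y)|\le K|x-y|^\eta\le K+K|x-y| .$$
Hence the $K$-Lipschitz function $U(x)=\inf_y\{\log g(y)+K|x-y|\}$ lies between $\log g-K$ and $\log g$.

The uniform law on $\Omega$ is a 1-Lipschitz image of the standard Gaussian law. Gaussian concentration [17, Ch. 5] therefore gives $\int e^{4U}\int e^{-4U}\le e^{16K^2}$. So $\int g^4\int g^{-4}\le C$, and both factors are at least $1$ by Jensen's inequality. ∎

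Let $W_r=\{\xi\in\mathbb R^d:|\xi|\le r\}$ when $\Omega=Q$. For the torus, let $W_r$ be the intersection of this ball with $[-\frac12,\frac12]^d$. Put
$$w(r)=\operatorname{vol}W_r,\qquad \omega_r(x)=\frac{\operatorname{vol}B(x,r)}{w(r)},\qquad P_r=\{(x,y)\in\Omega^2:|x-y|\le r\}.$$
Every section of $P_r$ has volume at most $w(r)$. On the torus $\omega_r=1$.

On the cube, let $\mathbf G$ be a standard Gaussian vector and put $Z_s(x)=\mathbb P(x+s\mathbf G\in Q)$. If $x+s\mathbf G\in Q$ and $s|\mathbf G|\ge r$, then $Q$ contains the segment of length $r$ from $x$ in direction $\mathbf G$. Since that direction is uniform,
$$\omega_r(x)\ge Z_s(x)-\mathbb P(s|\mathbf G|<r)\qquad\text{for all }s>0.\tag{4}$$

**Lemma 4.** *Assume that $\Omega=\mathbb T^d$ or $L\ge60$. There is $C_1$ such that, for any class sizes and $0<r\le r_*$,*
$$\mathbb E\,\nu(r)\le e^{C_1H}/w(r).$$

*Proof.* In Lemma 1(3), count only neighbors of the same class, and use $\mathbb E(1+\operatorname{Bin}(j-1,a))^{-1}\le1/(ja)$. A class with density $g$ then contributes at most
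$$\int\frac{g(x)\,dx}{\int_{B(x,r)}g}\le\frac1{w(r)^2}\int_{P_r}\frac{g(x)}{g(y)\,\omega_r(x)^2}\,dx\,dy\le\frac{C}{w(r)}\Big(\int\omega_r^{-4}\Big)^{1/2}.$$
The first step is Cauchy–Schwarz. The second is Hölder's inequality with exponents $4,4,2$, together with Lemma 3. This settles the torus.

On the cube take $s=10r/\sqrt d\le60/L\le1$. We have $Z_s(x)=\prod_iz_s(x_i)$, where $z_s$ is the one-dimensional version of $Z_s$. It satisfies $z_s\ge\frac13$ and $\int_0^1(1-z_s)\le s$. Also,
$$\mathbb P(s|\mathbf G|<r)\le(2\pi)^{-d/2}v_d(\sqrt d/10)^d\le6^{-d}.$$
So (4) gives $\omega_r\ge Z_s/2$. Finally, $z^{-4}\le1+C(1-z)$ on $[\frac13,1]$, whence
$$\int\omega_r^{-4}\le16(1+Cs)^d\le16e^{Cd/L}.\qquad∎$$

**Lemma 5.** *Let $|u(x)-u(y)|\le|x-y|^\eta$ on $\Omega$. Put $k=4H$ and $s=r\sqrt{H/d}$. Then*
$$\int_{P_r}|u(x)-u(y)|^{2k}\,dx\,dy\le w(r)\,(Cs^\eta)^{2k}.$$

*Proof.* Let $\xi$ be uniform on $W_r$ and let $|a|\le1$. We first show that
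$$\|a\cdot\xi\|_{2k}\le Cs.\tag{5}$$
For the Euclidean ball, this follows from $\mathbb E(a\cdot\xi)^{2j}\le(2j-1)!!\,(r^2/d)^j$.

For the torus, $2k=8$. The convex set $W_r$ is invariant under sign changes and permutations of the coordinates, so $\mathbb E(a\cdot\xi)^2\le r^2/d$. By Borell's lemma [18, Ch. 2], the $L^8$ norm of a linear functional of a log-concave vector is at most an absolute constant times its $L^2$ norm. This proves (5).

Next, the function $U(x)=\inf_y\{s^{1-\eta}u(y)+|x-y|\}$ is 1-Lipschitz. Since $s^{1-\eta}t^\eta\le s+t$, it lies between $s^{1-\eta}u-s$ and $s^{1-\eta}u$. Therefore
$$|u(x)-u(y)|\le s^{\eta-1}\big(s+|U(x)-U(y)|\big).$$

For almost every pair with $x,x+\xi\in\Omega$, the segment between them lies in $\Omega$ and
$$U(x+\xi)-U(x)=\int_0^1\nabla U(x+\tau\xi)\cdot\xi\,d\tau .$$
Jensen's inequality, the substitution $z=x+\tau\xi$ and (5) give
$$\int_{P_r}|U(x)-U(y)|^{2k}\le\int_\Omega\int_{W_r}|\nabla U(z)\cdot\xi|^{2k}\,d\xi\,dz\le w(r)(Cs)^{2k}.$$
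Minkowski's inequality completes the proof. ∎

*Proof of the upper bounds.* Since $|\widehat D-D_p|\le C$, we may assume that $L\ge60$.

We first group the edges by length. For $j\ge0$ put
$$\lambda_j=2^je^{C_1H},\qquad r_j=\sup\{r\le r_*:Nw(r)\le\lambda_j\}.$$
Let $T_j$ be the set of edges with $r_{j-1}<|e|\le r_j$, where $r_{-1}=0$. Since $Nw(r_*)\le25^d$, the sets $T_0,\dots,T_{5d}$ contain all edges of length at most $r_*$.

If $j\ge1$ and $r_{j-1}<r_*$, then $Nw(r_{j-1})=\lambda_{j-1}$. By Lemma 4, for fixed class sizes and hence also in the mixture model,
$$\mathbb E|T_j|\le2^{1-j}N,\qquad Nw(r_j)\le\lambda_j\qquad(j\ge0).\tag{6}$$

Now work in the mixture model. The points are independent with density $f=pf_0+qf_1\in\Sigma$. Let $u$ and $k$ be as in Lemma 5. Bound the sum over $T_j$ by the sum over all pairs at distance at most $r_j$. Cauchy–Schwarz and Lemmas 3 and 5 give
$$\mathbb E\sum_{xy\in T_j}|u(x)-u(y)|^k\le N^2\int_{P_{r_j}}f(x)f(y)|u(x)-u(y)|^k\le CN\lambda_j\big(C(H/L^2)^{\eta/2}\big)^k .$$
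By Hölder's inequality, (6) and $k=4H\ge4$,
$$\frac1N\mathbb E\sum_{xy\in T_j}|u(x)-u(y)|\le C\,2^{-j(1-1/k)}\lambda_j^{1/k}(H/L^2)^{\eta/2}\le C\,2^{-j/2}(H/L^2)^{\eta/2}.$$
Summing over $j$, and using Lemma 1(4) for the remaining edges, we obtain
$$\frac1N\mathbb E\sum_{xy\in T}|u(x)-u(y)|\le C(H/L^2)^{\eta/2}.\tag{7}$$

Let $h=pf_0/f$ be the posterior probability of class $0$. It is the logistic function of $\log(pf_0/qf_1)$, so it is $\eta$-Hölder with constant $C$. Put $J=2\int h(1-h)f$. Then
$$\widehat D-D_p=\frac{J-R/N}{2pq}.\tag{8}$$

Given the points, an edge $xy$ joins different classes with probability
$$h(x)+h(y)-2h(x)h(y)=2h(x)(1-h(x))+(1-2h(x))(h(y)-h(x)).\tag{9}$$
Root the tree, and take $x$ to be the child in each edge. Every vertex other than the root occurs exactly once as $x$. So (7) and (9) give
$$|\mathbb E\widetilde R/N-J|\le N^{-1}+C(H/L^2)^{\eta/2}.$$
By Lemma 2, returning to fixed class sizes costs $CN^{-1/2}\le C/L$. Also, $\operatorname{Var}(R/N)\le2(3/L)^d\le18/L^2$. By (8), the MSE is at most $C(H/L^2)^\eta$.

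This proves the upper bounds in (1) and in Theorem 2. The upper bound in (2) follows because $L^{-2}\le dL^{-3}$ when $L\le d$. ∎

## Appendix B: Proof of Theorem 3

Here $\sigma\to0$, $\beta\to\infty$ and $\beta=o(d)$. "With high probability" means with probability tending to one. Primed constants may depend on the auxiliary quantities $\varepsilon$ and $\chi$ fixed below.

For any bounded integrable $\psi$, the variable $S_\psi(X)$ has mean $\beta\int_0^{1/(2\sigma)}\psi$ and variance at most $\beta\int\psi^2$. This proves the first limit. We shall also apply it to $\psi_0=-\log\Phi$, whose integral over $[0,\infty)$ we denote by $I$.

*Step 1: the distance to the nearest neighbor.* Fix $\varepsilon>0$ and define $r$ by
$$Nv_dr^d=e^{(I+\varepsilon)\beta}.$$
Then $r\sim\sigma\sqrt d$. Take $s=(1+\varepsilon/(4I))\sigma$. Uniformly in $t\in[0,1]$,
$$-\log z_s(t)=\psi_0(\langle t\rangle/s)+O(e^{-1/(8s^2)}).$$
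The error is $o(\sigma)$, so $-\beta^{-1}\log Z_s(X)\to I+\varepsilon/4$ in probability. Moreover, $\mathbb P(s|\mathbf G|<r)\le e^{-c'd}$.

By (4), $\omega_r(X)\ge e^{-(I+\varepsilon/2)\beta}$ with high probability. On this event, the conditional expected number of other points in $B(X,r)$ tends to infinity. Hence $|X-Y|\le r$ with high probability.

*Step 2: an exponential moment.* Let $\chi$ be bounded and measurable with bounded support, and put $\Lambda=\int_0^\infty(e^\chi-1)b$. We claim that eventually
$$\mathcal I:=\frac1{v_dr^d}\int_{P_r}e^{S_{\psi_0}(x)+S_\chi(y)}\,dx\,dy\le2e^{(\Lambda+\varepsilon)\beta}.\tag{10}$$
With $\xi$ uniform on the ball of radius $r$, we have $\mathcal I=\mathbb E\prod_iA(\xi_i)$, where
$$A(a)=\int_{\{t:\ t,\,t+a\in[0,1]\}}\exp\big(\psi_0(\langle t\rangle/\sigma)+\chi(\langle t+a\rangle/\sigma)\big)\,dt .$$
Cauchy–Schwarz gives $A\le1+C'\sigma$ everywhere. Splitting the integral at $t=\frac12$ and rescaling each half gives, uniformly for bounded $\tau$,
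$$\frac{A(\sigma\tau)-1}\sigma\to\kappa(\tau)+\kappa(-\tau),\qquad \kappa(\tau)=\int_0^\infty\Big(\frac{\mathbf 1_{\{t+\tau>0\}}\,e^{\chi(t+\tau)}}{\Phi(t)}-1\Big)dt .$$
The function $\kappa$ is continuous, and its defining integral is absolutely bounded by $C'(1+|\tau|)$. For a standard normal variable $G$, Fubini's theorem gives
$$\mathbb E\kappa(G)=\int_0^\infty\!\!\int_0^\infty\frac{\varphi(y-t)}{\Phi(t)}\big(e^{\chi(y)}-1\big)\,dy\,dt=\Lambda .$$

We can therefore choose a continuous function $\bar\kappa$, constant outside a bounded interval, such that $\mathbb E\bar\kappa(G)\le2\Lambda+\varepsilon$ and eventually
$$A(\sigma\tau)\le1+\sigma\bar\kappa(\tau)\qquad\text{for all }\tau .$$
To do so, take $\kappa(\tau)+\kappa(-\tau)+\varepsilon/2$ on a large interval, and raise it to a constant at least $C'$ outside that interval.

Write $\xi/\sigma=\Theta\mathbf G$, where $\Theta=(r/\sigma)V^{1/d}/|\mathbf G|$ and $V$ is uniform on $[0,1]$ and independent of $\mathbf G$. The factor $\Theta$ lies in any fixed neighborhood of $1$, except with probability exponentially small in $d$. Also, $\bar\kappa(\theta\tau)\to\bar\kappa(\tau)$ uniformly in $\tau$ as $\theta\to1$. Hoeffding's inequality for $\sum_i\bar\kappa(G_i)$ then shows that
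$$\frac1d\sum_i\bar\kappa(\xi_i/\sigma)\le2\Lambda+2\varepsilon$$
except with probability $e^{-c'd}$. Consequently,
$$\mathcal I\le e^{(\Lambda+\varepsilon)\beta}+e^{C'd\sigma-c'd}.$$
Since $\beta=o(d)$, this proves (10).

*Step 3: a union bound.* With high probability, $|X-Y|\le r$ and $S_{\psi_0}(X)\ge(I-\varepsilon)\beta$. Sum over the possible indices of $Y$ and apply Markov's inequality. The probability that these two events occur together with $S_\chi(Y)\ge(\Lambda+4\varepsilon)\beta$ is at most
$$Nv_dr^d\,\mathcal I\,e^{-(I+\Lambda+3\varepsilon)\beta}\le2e^{-\varepsilon\beta}\to0 .$$
Thus, for every $\varepsilon>0$, with high probability
$$S_\chi(Y)/\beta\le\int(e^\chi-1)b+4\varepsilon .$$
Take $\chi=\pm\lambda\psi$, and let first $\varepsilon\to0$ and then $\lambda\to0$. Since $b\le2$, this proves the second limit.

*Step 4: the strict inequality.* For $s>0$, consider the two probability densities on $t>0$ given by
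$$\varphi(t-s)/\Phi(s)\qquad\text{and}\qquad\varphi(t-s)+\varphi(t+s).$$
The ratio of the second to the first is $\Phi(s)(1+e^{-2st})$, which is strictly decreasing in $t$. So the nonincreasing, nonconstant function $\psi(t)=(1-t)_+^2$ has a strictly smaller mean under the first density. Integrating over $s>0$ turns the two densities into $b(t)$ and $1$, respectively. Hence $\int\psi b<\int\psi$. ∎

## Appendix C: Proof of the Lower Bounds in Theorems 1 and 2

Take $N$ independent uniform points in $Q$. Let $T$ be either their Euclidean MST or the tree of Definition 2, regarded as a tree on the original points. Call a function $\zeta:Q\to\mathbb C$ *admissible* if
$$\int\zeta=0,\qquad|\zeta|\le1,\qquad|\zeta(x)-\zeta(y)|\le8|x-y|^\eta .$$
Define
$$\Gamma(\zeta)=\int|\zeta|^2-\frac1N\mathbb E\sum_{xy\in T}\operatorname{Re}\big(\zeta(x)\overline{\zeta(y)}\big).$$

**Lemma 6.** *For every admissible $\zeta$, the worst-case root MSE of the corresponding estimator is at least $c\,\Gamma(\zeta)$.*

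*Proof.* Put $a=p_0\min(1,K)/16$. For $\theta\in[0,2\pi]$, set
$$g=a\operatorname{Re}(e^{\mathrm i\theta}\zeta),\qquad f_0=1+g/p,\qquad f_1=1-g/q .$$
Both densities belong to $\Sigma$. Their mixture is uniform, so the law of $T$ in the mixture model does not depend on $\theta$. The posterior is $h=p+g$.

Averaged over $\theta$, the probability (9) equals $2pq-a^2\operatorname{Re}(\zeta(x)\overline{\zeta(y)})$, and $J$ equals $2pq-a^2\int|\zeta|^2$. The average of $\mathbb E\widetilde R/N-J$ is therefore $a^2\Gamma(\zeta)-2pq/N$. By Lemma 2 and (8), the worst-case root MSE is at least
$$c\,\Gamma(\zeta)-CN^{-1/2}.$$

It is also at least $cN^{-1/2}$. To see this, take $g=ta\cos(2\pi x_1)$ with $t=1$ and with $t=1-N^{-1/2}$. The two values of $D_p=\int g^2/(pq)$ differ by at least $cN^{-1/2}$. The Kullback–Leibler divergence between the two laws of the full sample is at most $C$. Le Cam's two-point bound [19, Ch. 2] gives the claim, also for randomized estimators.

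A suitable convex combination of the two lower bounds proves the lemma. ∎

*Proof of the bound $cL^{-4\eta}$ for both estimators.* Let $M=\lceil L\rceil$. The functions
$$\zeta_j(x)=M^{-\eta}e^{2\pi\mathrm iMx_j},\qquad1\le j\le d,$$
are admissible. Call $\xi\in\mathbb R^d$ *resonant* if $d^{-1}\sum_j\cos(2\pi M\xi_j)>1-\gamma$.

By Markov's inequality, the resonant vectors occupy a fraction at most
$$\Big(e\int_0^1e^{-(1-\cos2\pi t)/\gamma}\,dt\Big)^d$$
of each cell of the grid $M^{-1}\mathbb Z^d$. Choose an absolute constant $\gamma>0$ for which this is at most $108^{-d}$.

The cells that meet the ball of radius $2r_*$ about the origin lie in the ball of radius $13\sqrt d/L$. The latter has volume at most $54^d/N$. So the expected number of sample pairs whose difference is resonant and has length at most $2r_*$ is at most $2^{-d}N\le N/4$.

By Lemma 1(4) and the Lipschitz property of $F$, either tree has at most $N/4$ edges whose endpoints are more than $2r_*$ apart in $Q$. Hence the expected number of resonant edges is at most $N/2$, and
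$$\frac1d\sum_j\Gamma(\zeta_j)\ge M^{-2\eta}\Big(1-(1-\gamma)-\frac\gamma2\Big)\ge cL^{-2\eta}.$$
Lemma 6 completes the proof. ∎

*Proof of the lower bound in (2).* Let $\psi(t)=(1-t)_+^2$, and let $\rho(x)$ be the distance from $(x_2,\dots,x_d)$ to the smaller cube $[\sigma,1-\sigma]^{d-1}$. Then $\rho$ is 1-Lipschitz and
$$|\rho^2/\sigma^2-S_\psi|\le1 .$$
Put $\delta=\sigma\sqrt\beta$, so that $\delta^2\asymp dL^{-3}$. In the regime of Theorem 3,
$$\rho(X)/\delta\to a_1=\Big(\int\psi\Big)^{1/2},\qquad\rho(Y)/\delta\to a_0=\Big(\int\psi b\Big)^{1/2}<a_1$$
in probability. Put $\alpha=(a_1-a_0)/3$ and $\ell=\min(1,\alpha\delta)$. Define
$$u(x)=\min\big\{\ell,\ ((a_1-\alpha)\delta-\rho(x))_+\big\}^\eta,\qquad\zeta(x)=(1-u(x))\,e^{2\pi\mathrm ix_1}.$$
The function $u$ is $\eta$-Hölder with constant $1$, takes values in $[0,\ell^\eta]$, and does not depend on $x_1$. Hence $\zeta$ is admissible.

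The event $\{u(X)=0,\ u(Y)=\ell^\eta\}$ has probability tending to one along every sequence with $L\to\infty$ and $d/L\to\infty$. So there is $c_0$ such that its probability is at least $0.9$ whenever $1/c_0\le L\le c_0d$. In that range,
$$\int|\zeta|^2\ge1-2\int u\ge1-0.2\,\ell^\eta .$$

Consider the sample points at which $u=0$ and whose nearest neighbor has $u=\ell^\eta$. Their expected number is at least $0.9N$. Their nearest neighbor edges belong to $T$. These edges are distinct, since each has exactly one endpoint at which $u=0$.

Each such edge contributes at most $1-\ell^\eta$ to the sum in $\Gamma(\zeta)$, and every other edge contributes at most $1$. Therefore
$$\Gamma(\zeta)\ge(1-0.2\,\ell^\eta)-(1-0.9\,\ell^\eta)=0.7\,\ell^\eta .$$
Lemma 6 gives $\mathcal E\ge c\min\{1,dL^{-3}\}^\eta$. For $L<1/c_0$, the same inequality follows from $\mathcal E\ge cL^{-4\eta}$. ∎

## Appendix D: Proof of Theorem 4

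*Upper bounds.* By (3), it suffices to prove, on both the cube and the torus, that
$$\mathbb E\sum_v(\deg v)^2\le Cd^3e^{CH}N .$$
On the cube with $L<60$, this follows from (3), since $3^d\le e^{66d/L}$. In all other cases (6) is available.

Let $\deg_jv$ be the degree of $v$ in $T_j$. It is at most $n_{r_j}(v)-1$. Given $v$, the latter is a sum of independent indicators, with mean at most $Cd\lambda_j$ by Lemma 3 and (6).

Choose $M_j=Cd\lambda_j$ with a larger constant, so that $M_j$ is at least six times this mean and at least $4d$. Chernoff's bound gives $\mathbb P(\deg_jv\ge M_j)\le2^{-M_j}\le9^{-d}$. Since $\deg_jv\le3^d$,
$$\mathbb E\sum_v(\deg_jv)^2\le2M_j\,\mathbb E|T_j|+N\le Cd\,e^{C_1H}N .$$
For the edges longer than $r_*$, the corresponding sum is at most $3^d\cdot2\nu(r_*)\le2N$. Cauchy–Schwarz over these $5d+2$ groups of edges proves the claim.

*Lower bound.* Let $\psi(t)=(1-t)_+^2$, and fix $\theta$ strictly between $\int\psi b$ and $\int\psi$. Put $\mathcal H=\{x:S_\psi(x)\le\theta\beta\}$. For a small fixed $\lambda>0$, Markov's inequality gives
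$$\operatorname{vol}\mathcal H\le\exp\Big(\beta\Big[\lambda\theta+\int(e^{-\lambda\psi}-1)\Big]\Big)\le e^{-c\beta}.$$

After decreasing $c_0$ if necessary, Theorem 3 gives $\mathbb P(Y\in\mathcal H)\ge\frac12$ whenever $1/c_0\le L\le c_0d$. Every point adds one to the degree of its nearest neighbor, so $\mathbb E\sum_{v\in\mathcal H}\deg v\ge N/2$. By Cauchy–Schwarz,
$$\mathbb E\sum_v(\deg v)^2\ge\frac{(N/2)^2}{N\operatorname{vol}\mathcal H}\ge\frac N4e^{c\beta}.\tag{11}$$

Let $W=\sum_v\binom{\deg v}2$, which is at least $N-2$ for every tree. When $f_0=f_1$, Friedman and Rafsky [2] computed the variance of $R$ given the unlabeled pooled sample. It equals
$$\frac{2mn}{N(N-1)}\left\{\frac{2mn-N}N+\frac{W-N+2}{(N-2)(N-3)}\big[(m-n)^2-N+2\big]\right\}.$$
For $|m-n|\ge p_0N$ and $N\ge C$, this is at least $cW$, and hence at least $c\sum_v(\deg v)^2$. The condition $N\ge C$ holds once $c_0$ is small enough. Taking expectations and using (11), with $\beta\ge2d/(5L)$, completes the proof. ∎
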